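\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{\bfseries Theorem}
\newtheorem{lemma}{\bfseries Lemma}
\newtheorem{definition}{\bfseries Definition}
\newtheorem{corollary}{\bfseries Corollary}
\newtheorem{remark}{\bfseries Remark}
\newtheorem{example}{\bfseries Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}[2]{D_{KL}(#1\|#2)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Path}{\mathrm{Path}}
\newcommand{\Mean}{\mathrm{Mean}}

\begin{document}

\title{A Sharp Threshold for Computing the Rate-Distortion-Perception Function of Smooth Strongly Log-Concave Sources under a KL Perception Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
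\maketitle

\begin{abstract}
In this paper, we ask when the rate-distortion-perception function (RDPF) of a source on $\R^n$ can be computed at a cost that is not exponential in $n$. We consider smooth, strongly log-concave sources, squared-error distortion, and the Kullback--Leibler (KL) divergence of the reconstruction law from the source law. The answer changes when the Lagrange multiplier $s_2$ of the perception constraint crosses one. For every $s_2\in(0,1)$, once the distortion multiplier and the condition number are large enough constants, $e^{\Omega(n)}$ queries are needed in the worst case to estimate the optimal Lagrangian within a small constant per dimension, or to realize a test channel that comes this close. This holds even if the algorithm can evaluate the unnormalized log-density and its gradient, and can sample exactly from the source and from all its log-concave reweightings. For every $s_2\ge1$, both tasks can be solved within $\epsilon$ per dimension with an expected number of gradient queries that does not depend on $n$. This number is polynomial in $1/\epsilon$, $s_2$ and the condition number, with a degree that depends on the distortion multiplier. The lower bound is obtained by hiding a low-rate random codebook in a convex potential.
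\end{abstract}

\section{Introduction}

The rate-distortion function of Shannon \cite{shannon} gives the least rate at which a source can be described with a prescribed distortion. It rarely has a closed form, and its use as a benchmark owes much to the Blahut--Arimoto (BA) algorithm \cite{blahut}.

Blau and Michaeli in \cite{blau} added the requirement that the law of the reconstruction be close to that of the source. The resulting rate-distortion-perception function (RDPF) was given an operational meaning by Theis and Wagner in \cite{theis} and by Chen {\it et al.} in \cite{chen}. Recent surveys are \cite{tutorial,overview}.

Serra, Stavrou and Kountouris in \cite{serra,serra2} developed BA-type schemes for the RDPF of a discrete source under an $f$-divergence constraint. These schemes take a distortion multiplier $s_1$ and a perception multiplier $s_2$, and return the corresponding point of the RDPF. A primal-dual method with a global convergence rate was given in \cite{primaldual}. Such methods store one number per reconstruction symbol, so for a source with $n$ coordinates their cost is exponential in $n$. Perception, however, matters mainly for sources such as images, where $n$ is large. For continuous vector sources, there are solutions in the Gaussian case \cite{serragauss,qian} and a copula-based estimator at perfect realism \cite{copula}. Neural estimators are used for the classical function \cite{lei}. Estimating information quantities from samples alone is known to be expensive \cite{mcallester}, but this leaves open what can be done with a good model of the source.

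In this paper, we study that question for smooth, strongly log-concave sources. This class is a natural test case because it is otherwise tractable: its members can be sampled \cite{dalalyan} and integrated \cite{ge} in polynomial time. We use squared-error distortion and the $f$-divergence with $f(t)=-\log t$. For this $f$, the Jacobian $(I-M)(I-\Gamma)$ that governs the relaxed scheme of \cite{serra} has $\Gamma=s_2I$, so it changes sign at $s_2=1$. We show that in high dimension the same value is a threshold for all algorithms. For each $s_2\in(0,1)$, and for $s_1$ and the condition number large enough, exponentially many queries are needed in the worst case to approximate the optimal value or to realize a nearly optimal test channel (Theorem~\ref{th:lower}). The bound uses no complexity assumption and allows exact posterior sampling. It also limits codes that learn the source through such queries (Remark~\ref{rem:codes}). The range $(0,1)$ cannot be extended upward: for $s_2\ge1$ and fixed $s_1$, both tasks have polynomial cost (Theorem~\ref{th:upper}). We make no claim about $s_2=0$ or about other $f$-divergences.

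The lower bound is our main result. It rests on a scalar inequality that is available precisely below the threshold (Lemma~\ref{lem:scalar}), which we amplify by random coding (Lemma~\ref{lem:code}) and embed in a single potential (Lemma~\ref{lem:embed}). Hiding a random piece of a convex set from an oracle is a classical idea, see, e.g., \cite{brieden}. The matching algorithm combines known tools. Its iteration is the unbalanced Sinkhorn scheme of \cite{chizat}. The preservation of convexity along Sinkhorn iterations appears in \cite{fathi,chewi}, and our convergence proof adapts an argument given by Chiarini {\it et al.} in \cite{chiarini} for two fixed marginals. The implementation uses multilevel Monte Carlo \cite{giles} with randomized levels \cite{rhee}, applied recursively as in multilevel Picard methods \cite{picard} and to the drift of a diffusion as in \cite{jacot}.

\paragraph*{\bf Notation} Logarithms are natural. We write $|\cdot|$ for the Euclidean norm, $\|X\|=(\E|X|^2)^{1/2}$ for a random vector $X$, and $t_+=\max\{t,0\}$. The symbols $h(\cdot)$, $\KL{\cdot}{\cdot}$ and $W_2(\cdot,\cdot)$ stand for differential entropy, KL divergence and quadratic Wasserstein distance. A law and its density share the same symbol. The convex conjugate of $u$ is $u^*$, and the Moreau envelope of $V$ is $V^\tau(y)=\min_{y'}\{V(y')+|y-y'|^2/(2\tau)\}$.

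\section{Preliminaries on the RDPF}

In this section, we specify the sources, the quantity to be computed, and the access that an algorithm has to the source.

\begin{definition}(Source class)
For $\kappa\ge1$, let $\cV_n(\kappa)$ be the set of $1$-strongly convex functions $V:\R^n\to\R$ such that $\nabla V$ is $\kappa$-Lipschitz and $\nabla V(0)=0$. The source with potential $V$ has density $p=e^{-V}/Z_V$, where $Z_V=\int e^{-V}$.
\end{definition}

\begin{definition}(RDPF)\label{def:rdpf}
Let $X\sim p$ and $d(x,y)=\frac12|x-y|^2$. For a test channel $Q$, let $Y$ be its output and $q$ the law of $Y$. Then
\[
R(D,P)=\inf_Q\{I(X;Y):\ \E d(X,Y)\le D,\ \KL{q}{p}\le P\}.
\]
For $s=(s_1,s_2)\ge0$, the optimal Lagrangian is $F_V(s)=\inf_Q\cL_V(Q)$, where
\[
\cL_V(Q)=I(X;Y)+s_1\E d(X,Y)+s_2\KL{q}{p}.
\]
\end{definition}

\begin{remark}(On Definition \ref{def:rdpf})
The function $R$ is convex, and it is finite for $D>0$ (see the proof of Corollary~\ref{cor}). Hence, for $D,P>0$,
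\begin{align}
F_V(s)=\inf_{D',P'}\{R(D',P')+s_1D'+s_2P'\},\qquad
R(D,P)=\max_{s\ge0}\{F_V(s)-s_1D-s_2P\}.\label{eq:dual}
\end{align}
Where $R$ is differentiable, the maximizing $s_2$ equals $-\partial R/\partial P$. Taking $Y$ to be an independent copy of $X$ gives $0\le F_V(s)\le s_1n$. We will also use the expansion
\begin{align}
\cL_V(Q)=I(X;Y)-s_2h(Y)+\E[s_1d(X,Y)+s_2V(Y)]+s_2\log Z_V.\label{eq:expand}
\end{align}
\end{remark}

\begin{definition}(Queries)
A gradient query at $y\in\R^n$ returns $V(y)$ and $\nabla V(y)$. A sampling query specifies a convex function $\chi:\R^n\to\R$ and returns a fresh sample from the density proportional to $e^{-V-\chi}$. Algorithms may be randomized and adaptive.
\end{definition}

Sampling queries include sampling from the source ($\chi=0$) and from its posterior given any linear observation in Gaussian noise ($\chi$ quadratic).

We conclude this section with some standard facts. If $\mu\propto e^{-\Phi}$ and $\Phi$ is $\alpha$-strongly convex on a convex domain, the Poincar\'e, Talagrand and log-Sobolev inequalities \cite{bgl} read
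\begin{align}
\mathrm{Var}_\mu(g)\le\frac1\alpha\E_\mu|\nabla g|^2,\qquad
\frac\alpha2W_2^2(\mu',\mu)\le\KL{\mu'}{\mu}\le\frac1{2\alpha}\E_{\mu'}\Big|\nabla\log\frac{\mu'}{\mu}\Big|^2.\label{eq:func}
\end{align}
If $\nabla\Phi$ is moreover $L$-Lipschitz on $\R^n$, integration by parts gives $\E_\mu|X-\arg\min\Phi|^2\le n/\alpha$ and $\E_\mu|\nabla\Phi|^2\le Ln$. Finally, we can replace the source $X$ of a pair $(X,Y)$ by any $X'$ coupled with it, by forming the Markov chain $X'-X-Y$. Then
\begin{align}
I(X';Y)\le I(X;Y),\qquad \|X'-Y\|\le\|X-Y\|+\|X-X'\|.\label{eq:replace}
\end{align}

\section{Main Results}

In this section, we first construct the hard sources and then turn to the tractable range. In Lemmas~\ref{lem:scalar}--\ref{lem:embed}, the multiplier $s_2\in(0,1)$ is fixed and all constants depend on it alone.

The potential enters \eqref{eq:expand} twice: it determines the law of $X$, and it is a cost paid by $Y$. We begin by treating these two roles separately. For square-integrable $X,Y$, where $Y$ has a density, and for a cost $U$, define
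\[
\Psi_U(X,Y)=I(X;Y)-s_2h(Y)+\E[U(Y)-\ip XY].
\]

\begin{lemma}(Scalar inequality)\label{lem:scalar}
There exist a strongly log-concave density $\nu$ on $[-1,1]$, a convex $b$-Lipschitz function $u_0$ with $\min u_0=u_0(0)=0$, a pair $(X,Y_0)$ with $X\sim\nu$, and numbers $\eta,t>0$ with the following property. If $G(w)=\eta(e^{tw}-1)$ and $u=(u_0^*+G)^*$, then
\begin{align}
\phi\triangleq\inf_Y\Psi_u(X,Y)>\Psi_{u_0}(X,Y_0)-\E G(X).\label{eq:scalar}
\end{align}
\end{lemma}
\begin{IEEEproof}See Appendix \ref{app:scalar}.\end{IEEEproof}

\begin{remark}(On Lemma \ref{lem:scalar})
To first order in $\eta$, passing from $u_0$ to $u$ lowers the optimal value by $\E G(u_0'(Y_0))$, where $Y_0$ is optimal for $u_0$. The lemma says that this can be less than $\E G(X)$. At $s_2=1$ it cannot: the optimal channel is proportional to $e^{xy-u_0(y)}$, so $\E[u_0'(Y_0)|X]=X$ and Jensen's inequality applies. For $s_2<1$, rare outputs carry an extra charge, and the optimal channel need not follow the tail of $X$.
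\end{remark}

In high dimension, the full gain $\E G(X)$ becomes available after the cost is lowered on a set that is hard to find.

\begin{lemma}(Hidden codebook)\label{lem:code}
Let $U_A(y)=\sum_{i=1}^mu(y_i)$. There are constants $\gamma,c_1,C_1>0$ and a random convex function $U_B$ on $\R^m$ such that:
\begin{itemize}
\item[(a)] $\max\{0,U_A-C_1m\}\le U_B\le U_A$;
\item[(b)] $\Pr[U_B(y)\ne U_A(y)]\le2e^{-c_1m}$ for every fixed $y$;
\item[(c)] with probability $1-o(1)$ as $m\to\infty$, there is a pair $(X,Y)$ with $X\sim\nu^{\otimes m}$, $\Psi_{U_B}(X,Y)\le(\phi-\gamma)m$ and $\E(|Y|^2-C_1m)_+=o(m)$, uniformly over these realizations of $U_B$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}See Appendix \ref{app:code}.\end{IEEEproof}

Next, we make one potential play both roles. We append Gaussian coordinates, whose reconstruction has a smaller norm than the source. This difference lets a maximum of two convex functions select one of them at typical source points and the other at typical reconstructions.

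\begin{lemma}(Two sources)\label{lem:embed}
There are constants $\alpha,\beta,c_2,C_2>0$ such that, for all large $n$, there are a function $V_A$ and a random function $V_B$ on $\R^n$, both $\alpha$-strongly convex with $\beta$-Lipschitz gradient, for which:
\begin{itemize}
\item[(a)] $0\le V_A-V_B\le C_2n$;
\item[(b)] $\Pr[V_B(y)\ne V_A(y)]\le e^{-c_2n}$ for every fixed $y$;
\item[(c)] with probability $1-o(1)$, $F_{V_B}(1,s_2)\le F_{V_A}(1,s_2)-c_2n$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}See Appendix \ref{app:embed}.\end{IEEEproof}

We can now state the main result.

\begin{theorem}(Exponential cost below the threshold)\label{th:lower}
For every $s_2\in(0,1)$, there are $c,C,n_0>0$ such that the following holds whenever $s_1\ge C$, $\kappa\ge Cs_1$ and $n\ge n_0$. Consider any algorithm that makes at most $e^{cn}$ gradient and sampling queries.
\begin{itemize}
\item[(i)] If it outputs a number $\hat F$, then $\Pr[|\hat F-F_V(s)|\le cn]<2/3$ for some $V\in\cV_n(\kappa)$.
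\item[(ii)] If it receives $X\sim p$ and outputs $Y\in\R^n$, then for some $V\in\cV_n(\kappa)$ the test channel $Q$ that it realizes has $\cL_V(Q)\ge F_V(s)+cn$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
Take $V_A,V_B$ from Lemma~\ref{lem:embed}, with sources $p_A,p_B$. Put $\Delta=V_A-V_B$ and $c=c_2/4$. Since $\Delta\ge0$ has a $2\beta$-Lipschitz gradient,
\begin{align}
|\nabla\Delta|^2\le4\beta\Delta\le4\beta C_2n\,\mathbf 1\{\Delta>0\}.\label{eq:grad}
\end{align}
Let $y_0$ minimize $V_A$. Condition $V_B$ on the event that the inequality in (c) holds, $\Delta(y_0)=0$, and $p_A(\Delta>0)\le e^{-c_2n/2}$. This event has probability $1-o(1)$, so (b) remains true with an extra factor $2$. By \eqref{eq:grad}, $y_0$ also minimizes $V_B$.

Replacing $V$ by $V(y_0+\sqrt{s_1}\,\cdot)$ turns the problem with multipliers $(1,s_2)$ into the problem with multipliers $(s_1,s_2)$, and it maps queries to queries. With $C=\max\{1/\alpha,\beta\}$, it places both potentials in $\cV_n(\kappa)$. We may therefore argue with $V_A,V_B$ and $s_1=1$.

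A fixed gradient query has different answers for $V_A$ and $V_B$ with probability at most $2e^{-c_2n}$. For a fixed sampling query $\chi$, let $p_A^\chi,p_B^\chi$ be the laws of the answers. The law $p_B^\chi$ is $\alpha$-strongly log-concave, so \eqref{eq:func} and \eqref{eq:grad} give
\begin{align}
\KL{p_A^\chi}{p_B^\chi}\le O(n)\,p_A^\chi(\Delta>0).\label{eq:tilt}
\end{align}
The right side has mean $O(ne^{-c_2n})$ over $V_B$. By Pinsker's inequality, the mean total variation distance is at most $e^{-c_2n/3}$ for large $n$, uniformly in $\chi$.

Run the algorithm on $V_A$. The queries of this run are independent of $V_B$. Couple it with a run on $V_B$ by sharing the internal randomness and coupling the answers maximally for as long as the runs agree. Even with two extra queries, the runs differ with probability at most $(e^{cn}+2)e^{-c_2n/3}=o(1)$.

If (i) failed, the event $\hat F\ge F_{V_A}(s)-cn$ would have probability at least $2/3$ in the first run and at most $1/3$ in the second. This contradicts the coupling.

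For (ii), regard $X$ as the answer to an initial sampling query, and add a final gradient query at $Y$. Then $\Pr[\Delta(Y)>0]=o(1)$ in the second run, and we fix a realization of $V_B$ for which this holds. By (a), $\E V_B(Y)\ge\E V_A(Y)-o(n)$ and $Z_{V_B}\ge Z_{V_A}$. We may assume $\cL_{V_B}(Q)\le F_{V_A}(s)$, so that $\E d(X,Y)=O(n)$. By \eqref{eq:tilt} and \eqref{eq:func}, $W_2(p_A,p_B)=o(1)$. Replacing the source $p_B$ by $p_A$ as in \eqref{eq:replace} and using \eqref{eq:expand}, we obtain
\[
\cL_{V_B}(Q)\ge F_{V_A}(s)-o(n)\ge F_{V_B}(s)+cn.
\]
\end{IEEEproof}

\begin{remark}(On Theorem \ref{th:lower})\label{rem:codes}
Part (ii) applies to block codes. Consider a scheme that compresses $N$ independent source vectors at rate $R$, with average per-letter distortion $D$ and average per-letter divergence $P$. It may use common randomness and a training phase, both independent of these vectors. Suppose that $N$ plus the number of queries made in training, encoding and decoding is at most $e^{cn}$. Placing $X$ at a uniformly random position among fresh samples realizes a test channel. By the usual converse argument and convexity, its Lagrangian is at most $R+s_1D+s_2P$. Hence $R+s_1D+s_2P\ge F_V(s)+cn$ for some $V\in\cV_n(\kappa)$.
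\end{remark}

We now let $s_2\ge1$. It is convenient to allow any distortion multiplier $\lambda\in[0,s_1]$. Starting from $\psi_0=0$, define
\begin{align}
T\psi(x)=-\log\int e^{\psi(y)-\lambda d(x,y)}p(y)\,dy,\qquad
\psi_{j+1}=\rho_jT\psi_j,\qquad
Q_j(y|x)=e^{\psi_j(y)+T\psi_j(x)-\lambda d(x,y)}p(y),\label{eq:iter}
\end{align}
where $\rho_j=1$ for even $j$ and $\rho_j=1-1/s_2$ for odd $j$. The even kernels are test channels, and the odd ones are the corresponding backward channels. Let $m_j(x)$ be the mean of $Q_j(\cdot|x)$, and set $a=1+s_1$ and $L=\lceil\kappa+a^2\rceil$. The condition $s_2\ge1$ means that $\rho_j\ge0$, which is what the next lemma needs.

\begin{lemma}(Log-concave iterates)\label{lem:reg}
For all $j$ and $x$, we have $Q_j(\cdot|x)\propto e^{-\Phi_{j,x}}$, where $\Phi_{j,x}$ is $1$-strongly convex and has the $L$-Lipschitz gradient
\begin{align}
\nabla\Phi_{j,x}(y)=\nabla V(y)+\lambda(y-x)+\lambda\rho_{j-1}\big(m_{j-1}(y)-y\big).\label{eq:drift}
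\end{align}
The last term is absent for $j=0$. Moreover, $m_j$ is $\lambda$-Lipschitz, $|m_j(0)|\le a^j\sqrt n$, and
\begin{align}
\KL{Q_j(\cdot|x')}{Q_j(\cdot|x)}\le\tfrac12\lambda^2|x-x'|^2.\label{eq:lip}
\end{align}
\end{lemma}
\begin{IEEEproof}
We use induction on $j$. The claims on $\Phi_{0,x}$ are clear. The laws $Q_j(\cdot|x)$ form an exponential family with natural parameter $\lambda x$, and by \eqref{eq:func} their covariances are at most $I$. This gives \eqref{eq:lip} and $0\preceq\nabla m_j\preceq\lambda I$. Since $\nabla T\psi_j(x)=\lambda(x-m_j(x))$, we get \eqref{eq:drift} for $j+1$. As $\rho_j\in[0,1]$, the Hessian of $\Phi_{j+1,x}-V$ lies between $0$ and $(\lambda+\lambda^2)I$. Finally, the mean is within $\sqrt n$ of the mode, so $|m_j(0)|\le\sqrt n+|\nabla\Phi_{j,0}(0)|$. This is $\sqrt n$ for $j=0$ and at most $\sqrt n+\lambda|m_{j-1}(0)|$ otherwise.
\end{IEEEproof}

Thus each kernel can be sampled by a Langevin diffusion whose drift involves the mean of the previous kernel. Algorithm~\ref{alg} implements this recursion. One unit of its cost is a gradient query, a uniform random number, a standard Gaussian vector, or an arithmetic operation on real vectors of length $n$.

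\begin{theorem}(Polynomial cost at and above the threshold)\label{th:upper}
Let $s_1>0$, $s_2\ge1$ and $\epsilon\in(0,1/2]$. There are algorithms that use no sampling queries and, for every $n$ and every $V\in\cV_n(\kappa)$,
\begin{itemize}
\item[(i)] output a number $\hat F$ with $\E|\hat F-F_V(s)|\le\epsilon n$;
\item[(ii)] realize a test channel $Q$ with $\cL_V(Q)\le F_V(s)+\epsilon n$.
\end{itemize}
Their expected cost is at most $(\kappa s_2/\epsilon)^{C}$, where $C$ depends only on an upper bound for $s_1$.
\end{theorem}
\begin{IEEEproof}See Section \ref{sec:alg}.\end{IEEEproof}

Replacing $\epsilon$ by $\epsilon/n$ gives an absolute error $\epsilon$ at a cost polynomial in $n/\epsilon$. Both theorems carry over to the RDPF itself.

\begin{corollary}\label{cor}
(i) Let $D,P\ge\delta_0n$ for some $\delta_0>0$, and suppose that the maximum in \eqref{eq:dual} is attained at some $s_2\ge1$. Then $R(D,P)$ can be estimated with mean error $\epsilon n$, $\epsilon\le1/2$, at expected cost $(\kappa/\epsilon)^{C(\delta_0)}$. (ii) There are absolute constants $\kappa$ and $c'>0$ such that, for large $n$, no algorithm with $e^{c'n}$ queries estimates $R(D,P)$ within $c'n$ with probability $2/3$ for all $V\in\cV_n(\kappa)$ and all $D,P\ge c'n$.
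\end{corollary}
\begin{IEEEproof}
Add Gaussian noise of variance $D/n$ per coordinate to $X$, and let $Y$ be a posterior sample. Then $q=p$, $\E d\le D$ and $I(X;Y)\le\frac n2\log(1+n/D)$, so $R(D,0)\le n^2/(2D)$. A maximizer in \eqref{eq:dual} satisfies $(s_1D+s_2P)/2\le R(D/2,P/2)\le n^2/D$, so $s_1,s_2\le2/\delta_0^2$. The function $F_V$ is concave and nondecreasing, with $0\le F_V\le s_1n$. It is therefore $n$-Lipschitz in $s_1$ and $s_1n$-Lipschitz in $s_2\ge1$. Rounding the maximizer down shows that a grid of $O(\epsilon^{-2})$ multipliers suffices. Applying Theorem~\ref{th:upper} at each of them, with accuracy of order $\epsilon^3$, proves (i).

For (ii), take $s_2=1/2$ and the least $s_1,\kappa$ allowed in Theorem~\ref{th:lower}. The infimum in \eqref{eq:dual} may be restricted to $D'\le n$ and $P'\le2s_1n$. Since $R$ is nonincreasing, estimates of $R$ on a grid of mesh $c'n$ determine $F_V(s)$ within $(2+s_1)c'n$. The grid has constant size, and each estimate can be made reliable by taking a median. For small $c'$, this contradicts Theorem~\ref{th:lower}.
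\end{IEEEproof}

\begin{example}
The threshold lies at perception levels proportional to $n$ already for the standard Gaussian source. At $s=(1,1)$, the optimal channel is $Q_0(\cdot|x)=\mathcal N(x/2,I/2)$. It has $D=3n/8$ and $P=\frac n2(\log\frac43-\frac14)$.
\end{example}

\section{Analysis of Algorithm \ref{alg}}\label{sec:alg}

In this section, we prove Theorem~\ref{th:upper}. We show that $O(\log(1/\epsilon))$ iterations suffice, and that each iteration multiplies the cost by a constant only. The resulting degree is large, and we do not propose the algorithm as a practical method.

\begin{algorithm}
\caption{Multilevel implementation of \eqref{eq:iter}}\label{alg}
\begin{algorithmic}[1]
\Require gradient queries to $V$; multipliers $\lambda\in[0,s_1]$ and $s_2\ge1$; $i_0=\lceil\log_2(20a^2)\rceil$; $l_0=\lceil\log_2(600a^3)\rceil$.
\Function{Path}{$j,x,\ell,B$}\Comment{$B$ is a Brownian motion on $(-\infty,0]$}
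\State $y\gets0$
\For{$i=i_0,\dots,\ell$}
 \State $\tau\gets8^{-i}L^{-2}$
 \For{each consecutive step $[t,t+\tau]$ of $[-5(\ell-i+1),-5(\ell-i)]$}
  \State $g\gets\nabla V(y)+\lambda(y-x)$
  \If{$j\ge1$}
   \State $\hat m\gets0$
   \For{$l=0,\dots,i$, independently with probability $8^{-l}L^{-2}$}
    \State $\hat m\gets\hat m+8^lL^2\big(\Mean(j-1,y,l)-\Mean(j-1,y,l-1)\big)$
   \EndFor
   \State $g\gets g+\lambda\rho_{j-1}(\hat m-y)$
  \EndIf
  \State $y\gets y-\tau g+\sqrt2(B_{t+\tau}-B_t)$
 \EndFor
\EndFor
\State \Return $y$
\EndFunction
\Function{Mean}{$j,x,l$}\Comment{uses fresh randomness; returns $0$ if $l=-1$}
\For{$i=1,\dots,l+l_0$}
 \State $A_i\gets$ average of $8^{l+l_0-i}$ independent copies of $\Path(j,x,i,B)-\Path(j,x,i-1,B)$
\EndFor
\State \Return $\sum_iA_i$
\EndFunction
\end{algorithmic}
\end{algorithm}

Let $\pi_\lambda^*$ be an optimal joint law of $(X,Y)$ for the multipliers $(\lambda,s_2)$. It exists because the Lagrangian equals $\KL{\pi}{p\otimes p}+\lambda\E d+(s_2-1)\KL qp$, which is weakly lower semicontinuous with compact sublevel sets.

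\begin{lemma}(Convergence rate)\label{lem:rate}
For $\lambda>0$, the joint law $\pi_k(x,y)=p(x)Q_{2k}(y|x)$ satisfies
\[
\KL{\pi_\lambda^*}{\pi_k}\le\lambda n\Big(\frac{\lambda^2}{1+\lambda^2}\Big)^k.
\]
\end{lemma}
\begin{IEEEproof}See Appendix \ref{app:rate}.\end{IEEEproof}

\begin{lemma}(Accuracy and cost)\label{lem:cost}
Fix $k$ and let $w(x)=a^{2k}\sqrt n+|x|$. For $j\le2k$, $\ell\ge0$ and every $x$, the law of $\Path(j,x,\ell,B)$ is within $120a^32^{-\ell}w(x)$ of $Q_j(\cdot|x)$ in $W_2$, and
\[
\|\Mean(j,x,\ell)-m_j(x)\|\le2^{-\ell}w(x).
\]
Both calls have expected cost at most $L^2(C_0a^{12})^{j+1}16^\ell$, where $C_0$ is an absolute constant.
\end{lemma}
\begin{IEEEproof}See Appendix \ref{app:cost}.\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{th:upper}]
Implied constants depend only on an upper bound for $s_1$. Let $\delta\in(0,1/2)$, $\lambda\in(0,s_1]$ and $(X,Y^*)\sim\pi_\lambda^*$. Since $F_V(\lambda,s_2)\le\lambda n$, we have $\E d(X,Y^*)\le n$ and $\|Y^*\|\le3\sqrt n$. Combine Lemmas~\ref{lem:rate} and~\ref{lem:cost} with Talagrand's inequality for each $Q_{2k}(\cdot|x)$. For suitable $k,\ell=O(\log(1/\delta))$, we get $W_2(\pi_k,\pi_\lambda^*)\le\delta\sqrt n$, and $\hat Y=\Path(2k,X,\ell,B)$ can be coupled with $Y^*$ given $X$ so that $\|\hat Y-Y^*\|\le\delta\sqrt n$. The expected cost is $\kappa^2\delta^{-O(1)}$.

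For (ii), take $\lambda=s_1$ and output $Y=\hat Y+\sqrt\delta\,\xi$, with $\xi$ an independent standard Gaussian vector. The HWI inequality \cite[Ch.~20]{villani} states that $h(\mu')\le h(\mu)+W_2(\mu,\mu')(\E_\mu|\nabla\log\mu|^2)^{1/2}$. The law of $Y$ has Fisher information at most $n/\delta$, also conditionally on $X$. Therefore
\[
h(Y)\ge h(Y^*+\sqrt\delta\,\xi)-\sqrt\delta\,n\ge h(Y^*)-\sqrt\delta\,n,
\]
and likewise $h(Y|X)\ge h(Y^*|X)-\sqrt\delta\,n$. The first two terms of \eqref{eq:expand} equal $-h(Y|X)-(s_2-1)h(Y)$, so they exceed their value at $Y^*$ by at most $s_2\sqrt\delta\,n$. Since $\|Y-Y^*\|\le2\sqrt{\delta n}$, the expectation in \eqref{eq:expand} changes by $O(\kappa s_2\sqrt\delta\,n)$. It suffices to take $\delta$ of order $(\epsilon/(\kappa s_2))^2$.

For (i), note that $\E_{\pi_\lambda^*}d$ is a supergradient of the concave function $F_V(\cdot,s_2)$, which tends to $0$ at $0$. Hence $F_V(s)=\int_0^{s_1}\E_{\pi_\lambda^*}d\;d\lambda$. Draw $\lambda$ uniformly from $(0,s_1)$. Draw $\hat X$ within $\delta\sqrt n$ of $p$ in $W_2$, by running $\Path(0,0,\ell,B')$ with zero distortion multiplier, and feed it to $\Path(2k,\cdot,\ell,B)$. By \eqref{eq:lip} and \eqref{eq:func}, the map $x\mapsto Q_{2k}(\cdot|x)$ is $\lambda$-Lipschitz in $W_2$. So the resulting pair is within $O(\delta\sqrt n)$ of $\pi_k$, and its distortion is within $O(\delta n)$, in $L^1$, of that of an exact sample from $\pi_k$. Also $|\E_{\pi_k}d-\E_{\pi_\lambda^*}d|=O(\delta n)$.

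Under $\pi_k$, the Poincar\'e inequality bounds the fourth moments of $|X|$ and $|Y-m_{2k}(X)|$ by $O(n^2)$. Moreover $|m_{2k}(0)|\le\|Y\|+\lambda\|X\|=O(\sqrt n)$. Thus $\E_{\pi_k}d^2=O(n^2)$. The average of $s_1d$ over $\lceil\delta^{-2}\rceil$ independent repetitions therefore estimates $F_V(s)$ with mean error $O(\delta n)$.
\end{IEEEproof}

\appendices

\section{Proof of Lemma \ref{lem:scalar}}\label{app:scalar}

Put $\delta=(1-s_2)/4$, $b_0=1-\delta$ and $b=1+\delta^2/2$. Let $N\ge1$ be a large number, and let $C$ denote positive constants that do not depend on $N$. Define
\[
u_0(y)=b_0|y|+(b-b_0)(|y|-N)_+.
\]
Let $\omega$ be the probability density proportional to $e^{-Nx^2/2}$ on $[-1,1]$, and let $\Lambda(y)=\log\int e^{xy}\omega(x)\,dx$. The function $\Lambda$ is even and convex, with $\Lambda(0)=0$ and $|\Lambda'|\le1$. By \eqref{eq:func}, $\Lambda''\le1/N$. Hence
\begin{align}
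0\le\Lambda(y)\le\tfrac12|y|+\tfrac12(|y|-N)_+.\label{eq:Lambda}
\end{align}
Let $Y_0$ have density $q_0=Ae^{(\Lambda-u_0)/s_2}$, where $A$ normalizes. Given $Y_0=y$, let $X$ have density $\omega(x)e^{xy-\Lambda(y)}$. We define $\nu$ as the law of $X$.

\emph{Step 1: log-concavity.} The joint density is $A\omega(x)e^{E_x(y)}$, where
\[
s_2E_x(y)=s_2xy+(1-s_2)\Lambda(y)-u_0(y).
\]
By \eqref{eq:Lambda}, the right side is at most a piecewise linear function of $|y|$ that vanishes at $0$. Its slope is $(1+s_2)/2-b_0=-\delta$ up to $N$, and $1-b=-\delta^2/2$ afterwards. Consequently,
\[
-3|y|/s_2\le E_x(y)\le-\delta^2|y|/2\qquad(|x|\le1).
\]
It follows that $\zeta(x)=\int e^{E_x(y)}dy$ lies in $[1/C,C]$ and that $(\log\zeta)''(x)=\mathrm{Var}(Y_0|X=x)\le C$. Since $\nu=A\omega\zeta$ and $\omega$ are both probability densities, we obtain $A\le C$, $\nu\ge\omega/C$ and $(-\log\nu)''\ge N-C$. So $\nu$ is strongly log-concave for large $N$.

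\emph{Step 2: tails.} For $|y|\ge N$, \eqref{eq:Lambda} gives $\Lambda(y)-u_0(y)\le-(b_0-\frac12)N-(b-1)(|y|-N)$. Since $(b_0-\frac12)/s_2=\frac12+\delta/s_2$, we have $\Pr[|Y_0|>N]\le Ce^{-(1/2+\delta)N}$. Let $W=u_0'(Y_0)$ and $t=N/\delta$. Then
\[
\E e^{tW}\le e^{tb_0}+Ce^{tb-(1/2+\delta)N}=e^{t-N}+Ce^{t-N/2-\delta N/2}.
\]
On the other hand, $\omega\ge\frac12e^{-N/2}$, and integrating over $[1-1/t,1]$ gives $\E e^{tX}\ge e^{t-N/2}/(Ct)$. Fix $N$ so large that Step~1 applies and $\E e^{tW}<\E e^{tX}$. As $W$ is bounded, $s_2\log\E e^{G(W)/s_2}=\eta(\E e^{tW}-1)+O(\eta^2)$. We can thus fix $\eta>0$ with
\begin{align}
s_2\log\E e^{G(W)/s_2}<\E G(X).\label{eq:eta}
\end{align}

\emph{Step 3: comparison.} Let $Y$ be any competitor, with density $q$. Nonnegativity of the conditional KL divergence gives
\[
I(X;Y)\ge\E\log\frac{\omega(X)e^{XY-\Lambda(Y)}}{\nu(X)},
\]
with equality for $Y_0$. Using $u_0-\Lambda=s_2\log(A/q_0)$, we deduce
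\[
\Psi_{u_0}(X,Y)\ge\Psi_{u_0}(X,Y_0)+s_2\KL{q}{q_0}.
\]
Choosing $w=u_0'(y)$ in $u(y)=\max_{|w|\le b}\{wy-u_0^*(w)-G(w)\}$ shows that $u\ge u_0-G(u_0')$ almost everywhere. By the Donsker--Varadhan inequality,
\[
\Psi_u(X,Y)-\Psi_{u_0}(X,Y_0)\ge s_2\KL{q}{q_0}-\E G(u_0'(Y))\ge-s_2\log\E e^{G(W)/s_2}.
\]
Together with \eqref{eq:eta}, this proves \eqref{eq:scalar}.

We record that $u$ is $b$-Lipschitz and that $0\le u\le u_0+\eta$. It is also differentiable, because strict convexity of $G$ makes the maximizing $w$ unique.

\section{Proof of Lemma \ref{lem:code}}\label{app:code}

Let $5\gamma$ be the difference between the two sides of \eqref{eq:scalar}. Put $r=\E_\nu[XG'(X)-G(X)]$, which is nonnegative by convexity, and $\mu=\gamma/(2(r+\gamma))$. Write $G_m(w)=\sum_iG(w_i)$ and $U_0(y)=\sum_iu_0(y_i)$.

Draw $M=\lceil e^{\mu(r+\gamma)m}\rceil=\lceil e^{\gamma m/2}\rceil$ independent codewords $z\in\R^m$. Their coordinates are independent, each equal to $t/\mu$ times a Poisson variable of mean $\mu\eta$. Thus
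\begin{align}
\E e^{\mu\ip wz}=e^{\mu G_m(w)}.\label{eq:mgf}
\end{align}
Let $\mathcal C$ be the list of codewords with $|z|^2\le C'm$, where $C'$ is chosen below. Define the convex function
\[
U_B(y)=\max_{w\in[-b,b]^m}\Big\{\ip wy-U_0^*(w)-\max\Big[G_m(w),\ \max_{z\in\mathcal C}\ip wz-(r+2\gamma)m\Big]\Big\}.
\]
With an empty list, this formula gives $U_A$.

(a) Clearly $U_B\le U_A$. The choice $w=0$ gives $U_B\ge0$. The inner maximum exceeds $G_m(w)$ by at most $(b\sqrt{C'}+\eta)m$, which gives the remaining bound.

(b) Let $w$ be the maximizer for $U_A(y)$. If $U_B(y)\ne U_A(y)$, some codeword has $\ip wz-G_m(w)>(r+2\gamma)m$. By \eqref{eq:mgf} and Markov's inequality, this has probability at most $Me^{-\mu(r+2\gamma)m}\le2e^{-\mu\gamma m}$.

(c) Call $z$ good for $x\in[-1,1]^m$ if
\[
|z|^2\le C'm\quad\text{and}\quad|\ip xz-G_m(x)-rm|\le\gamma m/2.
\]
Tilt the law of a codeword by the density $e^{\mu(\ip xz-G_m(x))}$. Its coordinates remain independent scaled Poisson variables, now with means $G'(x_i)$ and with uniformly bounded fourth moments. Let $C'$ be one plus their largest possible second moment. By the law of large numbers, with probability $1-o(1)$ over $X\sim\nu^{\otimes m}$, the tilted probability of being good for $X$ is at least $1/2$. The untilted probability is then at least $\frac12e^{-\mu(r+\gamma/2)m}$, so all $M$ codewords fail with probability at most $\exp(-\frac12e^{\mu\gamma m/2})$. By Markov's inequality, with probability $1-o(1)$ the codebook contains a good word for all $x$ outside a set of $\nu^{\otimes m}$-measure $o(1)$. Fix such a codebook.

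Let $(X,Y_0)$ consist of $m$ independent copies of the pair in Lemma~\ref{lem:scalar}. Let $z(X)$ be the first good codeword, or $0$ if there is none, and put $Y=Y_0+z(X)$. For $z\in\mathcal C$, keeping only the term of $z$ in the inner maximum gives $U_B(y+z)\le U_0(y)+(r+2\gamma)m$. Hence, when a good word exists,
\[
U_B(Y)-\ip XY\le U_0(Y_0)-\ip X{Y_0}-G_m(X)+\tfrac52\gamma m.
\]
Otherwise, the same bound holds with an extra $O(m)$, because $U_B\le U_0+\eta m$. Since $z(X)$ takes at most $M+1$ values,
\[
I(X;Y)\le I(X;Y_0)+\log(M+1),\qquad h(Y)\ge h(Y_0|z(X))\ge h(Y_0)-\log(M+1).
\]
Summing these estimates, we obtain
\[
\Psi_{U_B}(X,Y)\le(\phi-5\gamma+\tfrac52\gamma+\gamma)m+o(m)\le(\phi-\gamma)m
\]
for large $m$. Finally, $|Y|^2\le2|Y_0|^2+2C'm$, so the last claim follows from the $L^1$ law of large numbers when $C_1$ is large enough.

\section{Proof of Lemma \ref{lem:embed}}\label{app:embed}

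The constants $\sigma$, $K$ and $\tau$ below are fixed in this order, before $n\to\infty$.

\emph{Step 1: a Gaussian coordinate shrinks.} Let $\Xi\sim\mathcal N(0,1)$ and $\theta=1+3s_2/4$, and consider $\Psi_U(\Xi,\hat\Xi)$ for $U(y)=\theta y^2/2$. If $\E\hat\Xi^2=v^2$ and $\E\Xi\hat\Xi=\varrho v$, this is at least
\[
-\tfrac12\log(1-\varrho^2)-\tfrac{s_2}2\log(2\pi ev^2)+\tfrac\theta2v^2-\varrho v,
\]
with equality for a centered jointly Gaussian pair. The minimum $\phi'$ over $|\varrho|<1$ and $v>0$ is attained at an interior point. There, $v=\varrho/(1-\varrho^2)$ and $\varrho^2=s_2(v^{-2}-3/4)$. If $v\ge1$, then $|\varrho|\le1/2$ and so $v\le2/3$, which is absurd. Thus the optimal $v$, which we now fix, is less than $1$.

\emph{Step 2: two convex pieces.} Fix $\sigma>0$ with $\sigma^2(1+3C_1)\le\gamma/2$. Choose a strongly convex $J:\R\to\R$ of at most quadratic growth such that $\tilde X$, with density proportional to $e^{-J}$, can be coupled with $X\sim\nu$ so that $\|\tilde X-X/\sigma\|\le\sigma$. By dominated convergence, a Moreau envelope of $-\log\nu(\sigma\,\cdot)$ with a small parameter has this property.

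Let $m=\lfloor n/(K+1)\rfloor$ and $k=n-m\ge Km$. For $(y,g)\in\R^m\times\R^k$ and $\bullet\in\{A,B\}$, define
\[
V_0(y,g)=\sum_iJ(y_i)+\tfrac12|g|^2,\qquad
H_\bullet(y,g)=\frac{U_\bullet(y/\sigma)}{s_2}+\tfrac12|y|^2+\tfrac38|g|^2+\frac{1+v^2}{16}k.
\]
Let $S=(\tilde X,\Xi)$ have the product law $p_0\propto e^{-V_0}$. Write a reconstruction as $\hat S=(\sigma Y,\hat\Xi)$, and let $\Psi_\bullet$ denote $\Psi_U$ for $U=s_2H_\bullet+|\cdot|^2/2$. Couple $\tilde X$ with $X\sim\nu^{\otimes m}$ coordinatewise. Then
\begin{align}
\E\big|\ip{\tilde X}{\sigma Y}-\ip XY\big|\le\tfrac12\sigma^2m+\tfrac12\sigma^2\E|Y|^2.\label{eq:young}
\end{align}
Put $\Theta=m(\phi-s_2\log\sigma)+k(\phi'+s_2(1+v^2)/16)$.

For an arbitrary $\hat S$, replace $\tilde X$ by $X$ as in \eqref{eq:replace}. The last term of \eqref{eq:young} is absorbed by the quadratic term of the cost. Mutual information is superadditive over independent source coordinates, and entropy is subadditive. Therefore
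\begin{align}
\Psi_A(S,\hat S)\ge\Theta_A\triangleq\Theta-\tfrac12\sigma^2m\qquad\text{for every }\hat S.\label{eq:PsiA}
\end{align}
On the event in Lemma~\ref{lem:code}(c), take the pair $(X,Y)$ given there and form the chain $\tilde X-X-Y$. Independently, use the Gaussian channel of Step~1 on each coordinate of $\Xi$. Call the result $\hat S_B$. For large $m$ we have $\E|Y|^2\le2C_1m$, so
\begin{align}
\Psi_B(S,\hat S_B)\le\Theta-\gamma m+\tfrac12\sigma^2m+\tfrac32\sigma^2\E|Y|^2\le\Theta_A-\tfrac12\gamma m.\label{eq:PsiB}
\end{align}

\emph{Step 3: the maximum selects the right piece.} The difference $(H_A-V_0)(S)$ is a sum of $m$ i.i.d.\ integrable terms and of $\sum_{i\le k}(1+v^2-2\Xi_i^2)/16$. Since $U_B\ge0$, we also have
\[
(V_0-H_B)(\hat S_B)\le O(m+|Y|^2)+\sum_{i\le k}(2\hat\Xi_i^2-1-v^2)/16.
\]
Both sums over $i\le k$ have mean $-(1-v^2)k/16$, and the constants in the other terms do not depend on $K$. Fix $K$ large. The $L^1$ law of large numbers and Lemma~\ref{lem:code}(c) then give
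\begin{align}
\E(H_A-V_0)_+(S)=o(n),\qquad\E(V_0-H_B)_+(\hat S_B)=o(n).\label{eq:select}
\end{align}

\emph{Step 4: the potentials.} For $\tau\in(0,1]$, let $V_\bullet=(\max\{V_0,H_\bullet\})^\tau$. The maximum is $2\alpha$-strongly convex for a constant $\alpha\le1/2$. Hence its envelope is $\alpha$-strongly convex and has a $\beta$-Lipschitz gradient, with $\beta=1/\tau$. Claim (a) follows from Lemma~\ref{lem:code}(a), because maxima and envelopes are monotone and commute with adding constants.

For (b), fix a point $y\in\R^n$, and let $y'$ attain the minimum that defines $V_A(y)$. The point $y'$ is not random, so $H_B(y')=H_A(y')$ except with probability $2e^{-c_1m}$. Suppose that equality holds. Since $H_B\le H_A$ is convex and $H_A$ is differentiable, the only subgradient of $H_B$ at $y'$ is $\nabla H_A(y')$. The two maxima then have the same value and the same subdifferential at $y'$. So $y'$ also attains the minimum that defines $V_B(y)$, and $V_B(y)=V_A(y)$.

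\emph{Step 5: the gap.} Write $o_*(n)$ for a quantity whose ratio to $n$ tends to $0$ when first $n\to\infty$ and then $\tau\to0$, uniformly over the codebooks under consideration. The constants in $O(\cdot)$ below do not depend on $\tau$. We have
\[
V_0^\tau\le V_\bullet\le V_0+(H_A-V_0)_+.
\]
As $V_0$ is a sum of scalar functions, dominated convergence gives $\log Z_{V_0^\tau}=\log Z_{V_0}+o_*(n)$. Now consider
\[
0\le\KL{p_0}{p_\bullet}=\E(V_\bullet-V_0)(S)+\log(Z_{V_\bullet}/Z_{V_0}).
\]
By the above and \eqref{eq:select}, each term on the right is at most $o_*(n)$. Hence $\log Z_{V_\bullet}=\log Z_{V_0}+o_*(n)$ and, by \eqref{eq:func}, $W_2^2(p_0,p_\bullet)=o_*(n)$. By \eqref{eq:replace}, we may therefore exchange the sources $p_0$ and $p_\bullet$ at a loss of $o_*(n)$ whenever the distortion is $O(n)$. Put $\Theta'=\frac12\E|S|^2+s_2\log Z_{V_0}$.

A channel within $1$ of optimal for $V_A$ has distortion $O(n)$, and so its output has $\E|\hat S|^2=O(n)$. By convexity,
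\[
V_A\ge H_A^\tau\ge H_A-\tfrac\tau2|\nabla H_A|^2\ge H_A-\tau\,O(n+|\cdot|^2).
\]
Thus \eqref{eq:expand} and \eqref{eq:PsiA} give $F_{V_A}(1,s_2)\ge\Theta_A+\Theta'-o_*(n)$. On the other hand, $V_B\le H_B+(V_0-H_B)_+$. Using $\hat S_B$ with \eqref{eq:PsiB} and \eqref{eq:select}, we get $F_{V_B}(1,s_2)\le\Theta_A+\Theta'-\gamma m/2+o_*(n)$. For a small fixed $\tau$ and all large $n$, the gap is at least $\gamma m/4$. This proves (c).

\section{Proof of Lemma \ref{lem:rate}}\label{app:rate}

If $s_2=1$, then $\pi_k=\pi_0$ is optimal by the Gibbs variational principle. Let $s_2>1$, and write $\theta=1/s_2$, $\varphi_k=T\psi_{2k}$ and $F=F_V(\lambda,s_2)$. The output law of $\pi_k$ is $q_k=pe^{\psi_{2k}-T\varphi_k}$. Define probability densities $r_k$ and constants $Z_k$ by $Z_kr_k=pe^{-\psi_{2k}/(s_2-1)}$. From \eqref{eq:iter},
\begin{align}
Z_{k+1}r_{k+1}=pe^{-\theta T\varphi_k}=q_k^\theta(Z_kr_k)^{1-\theta}\le q_k+Z_kr_k.\label{eq:geo}
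\end{align}
By induction, $Z_k$ is finite and $r_k$ has a finite second moment. All the functions $\psi_j$ grow at most quadratically by Lemma~\ref{lem:reg}, which justifies the computations below.

Put $F_k=\E_p\varphi_k-(s_2-1)\log Z_k$. Let $\pi$ be a joint law with marginals $p$ and $q$, where $q$ has a finite second moment. Direct expansion shows that its Lagrangian equals
\begin{align}
F_k+\KL{\pi}{\pi_k}+(s_2-1)\KL{q}{r_k}.\label{eq:gap}
\end{align}
In particular, $\KL{\pi_\lambda^*}{\pi_k}\le F-F_k$.

Next, define the joint law
\[
\pi'(x,y)=r_{k+1}(y)\pi_k(x|y)=p'(x)Q_{2k+2}(y|x),\qquad p'=pe^{\varphi_k-\varphi_{k+1}}/Z_{k+1}.
\]
We have $\KL p{p'}=\E_p(\varphi_{k+1}-\varphi_k)+\log Z_{k+1}$. Taking logarithms in the identity in \eqref{eq:geo} and integrating against $r_{k+1}$ gives
\[
\KL{r_{k+1}}{q_k}+(s_2-1)\KL{r_{k+1}}{r_k}=(s_2-1)\log Z_k-s_2\log Z_{k+1}.
\]
Adding these two identities and using data processing, we get
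\[
F_{k+1}-F_k\ge\KL{r_{k+1}}{q_k}=\KL{\pi'}{\pi_k}\ge\KL{p'}p.
\]
Couple $X\sim p$ and $X'\sim p'$ optimally for $W_2$, and draw $Y$ from $Q_{2k+2}(\cdot|X')$. Then $Y\sim r_{k+1}$. Apply \eqref{eq:gap} with index $k+1$ to the law of $(X,Y)$. Convexity of the divergence, \eqref{eq:lip} and \eqref{eq:func} yield
\[
F-F_{k+1}\le\tfrac12\lambda^2W_2^2(p',p)\le\lambda^2\KL{p'}p\le\lambda^2(F_{k+1}-F_k).
\]
Thus $F-F_{k+1}\le\frac{\lambda^2}{1+\lambda^2}(F-F_k)$. Since $F_0\ge0$ and $F\le\lambda n$, the lemma follows.

\section{Proof of Lemma \ref{lem:cost}}\label{app:cost}

We use induction on $j$. For $j=0$ the drift is exact, and the same estimates apply. Let $(Y_t)_{t\le0}$ be the stationary solution of $dY_t=-\nabla\Phi_{j,x}(Y_t)\,dt+\sqrt2\,dB_t$, so that $Y_t\sim Q_j(\cdot|x)$. By Lemma~\ref{lem:reg}, $|m_{j-1}(y)|\le aw(y)$ and $\|w(Y_t)\|\le\bar w\triangleq3aw(x)$. Put $\eta_i=5a^22^{-i}$, and note that $1/8<\eta_{i_0}\le1/4$.

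\emph{The drift.} Consider a step of stage $i$ at the point $y$. By induction, the difference of the two calls at level $l$ has $L^2$ norm at most $3a2^{-l}w(y)$. It is used with probability $\tau8^{i-l}$. The expectations telescope, so $\hat m$ has bias at most $2^{-i}w(y)$. Its total variance is at most
\[
\sum_{l\le i}\frac{9a^24^{-l}w(y)^2}{\tau8^{i-l}}\le\frac{18a^24^{-i}w(y)^2}{\tau}.
\]
Hence $g$ estimates \eqref{eq:drift} with bias at most $\eta_iw(y)$ and variance at most $\eta_i^2w(y)^2/\tau$. Its fluctuation is centered given the whole diffusion and the past of the algorithm.

\emph{The path.} Let $\varepsilon=\|y-Y_t\|$ before the step, and let $\varepsilon'$ be the error after it. Then $\|w(y)\|\le\bar w+\varepsilon$. The map $y\mapsto y-\tau\nabla\Phi_{j,x}(y)$ is $(1-\tau)$-Lipschitz. During the step, the diffusion moves by at most $\tau\sqrt{Ln}+\sqrt{2\tau n}\le3\sqrt{\tau n}$ in $L^2$. Freezing its drift therefore causes an error of at most $3L\tau\sqrt{\tau n}\le\tau\eta_i\bar w$. Altogether,
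\begin{align*}
\varepsilon'^2&\le\big((1-\tau)\varepsilon+\tau\eta_i(2\bar w+\varepsilon)\big)^2+\tau\eta_i^2(\bar w+\varepsilon)^2\\
&\le(1-\tau)\varepsilon^2+2\tau\eta_i^2(2\bar w+\varepsilon)^2
\le(1-\tau/2)\varepsilon^2+16\tau\eta_i^2\bar w^2.
\end{align*}
A stage has $5/\tau$ steps. If it starts with $\varepsilon\le16\eta_i\bar w$, it ends with $\varepsilon^2\le(256e^{-5/2}+32)\eta_i^2\bar w^2\le(8\eta_i\bar w)^2$. This is the starting condition of the next stage. The first stage starts with $\varepsilon\le\bar w\le16\eta_{i_0}\bar w$. Consequently,
\begin{align}
\|\Path(j,x,\ell,B)-Y_0\|\le8\eta_\ell\bar w=120a^32^{-\ell}w(x).\label{eq:path}
\end{align}
This also holds for $\ell<i_0$, when the output is $0$.

\emph{The mean.} Consider $\Mean(j,x,l)$, and let $\ell=l+l_0$. By telescoping and \eqref{eq:path}, its bias is at most $120a^32^{-\ell}w(x)$. The two paths in each difference share $B$, so they approximate the same $Y_0$. The variance is thus at most
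\[
\sum_{i\le\ell}\big(360a^32^{-i}w(x)\big)^28^{i-\ell}\le2\big(360a^32^{-\ell}w(x)\big)^2.
\]
The total error is at most $600a^32^{-\ell}w(x)\le2^{-l}w(x)$.

\emph{The cost.} Suppose that $\Mean(j-1,\cdot,l)$ has expected cost at most $K_{j-1}16^l$, with $K_{-1}=0$. Stage $i$ has $5L^28^i$ steps. Each costs $O(i)$, plus recursive calls of expected cost at most $\sum_{l\le i}2\tau8^{i-l}K_{j-1}16^l\le4\tau K_{j-1}16^i$. So $\Path(j,\cdot,\ell,B)$ costs $O((L^2+K_{j-1})16^\ell)$. Since $\sum_{i\le\ell}8^{\ell-i}16^i\le2\cdot16^\ell$ and $16^{l_0}=O(a^{12})$, we may take $K_j=O(a^{12})(L^2+K_{j-1})$, with an absolute implied constant. This recursion gives the stated bound.

\begin{thebibliography}{99}
\bibitem{shannon} C. E. Shannon, ``Coding theorems for a discrete source with a fidelity criterion,'' \emph{IRE Nat. Conv. Rec.}, 1959.
\bibitem{blahut} R. E. Blahut, ``Computation of channel capacity and rate-distortion functions,'' \emph{IEEE Trans. Inf. Theory}, vol. 18, 1972.
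\bibitem{blau} Y. Blau and T. Michaeli, ``Rethinking lossy compression: The rate-distortion-perception tradeoff,'' in \emph{Proc. ICML}, 2019.
\bibitem{theis} L. Theis and A. B. Wagner, ``A coding theorem for the rate-distortion-perception function,'' arXiv:2104.13662, 2021.
\bibitem{chen} J. Chen \emph{et al.}, ``On the rate-distortion-perception function,'' \emph{IEEE J. Sel. Areas Inf. Theory}, vol. 3, 2022.
\bibitem{tutorial} P. A. Stavrou, G. Serra, and M. Kountouris, ``Rate-distortion-perception theory: Redefining the fundamental limits of information representation,'' arXiv:2607.17232, 2026.
\bibitem{overview} J. Chen and A. Khisti, ``An overview of rate-distortion-perception theory,'' arXiv:2609.15580, 2026.
\bibitem{serra} G. Serra, P. A. Stavrou, and M. Kountouris, ``Computation of rate-distortion-perception function under $f$-divergence perception constraints,'' in \emph{Proc. IEEE ISIT}, 2023, arXiv:2305.04604.
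\bibitem{serra2} G. Serra, P. A. Stavrou, and M. Kountouris, ``Alternating minimization schemes for computing rate-distortion-perception functions with $f$-divergence perception constraints,'' arXiv:2408.15015, 2024.
\bibitem{primaldual} C. Chen, L. Chen, X. Niu, and H. Wu, ``A convergent primal-dual algorithm for computing rate-distortion-perception functions,'' arXiv:2508.13486, 2025.
\bibitem{serragauss} G. Serra, P. A. Stavrou, and M. Kountouris, ``On the computation of the Gaussian rate-distortion-perception function,'' arXiv:2311.09190, 2023.
\bibitem{qian} J. Qian \emph{et al.}, ``Rate-distortion-perception tradeoff for Gaussian vector sources,'' \emph{IEEE J. Sel. Areas Inf. Theory}, 2025.
\bibitem{copula} G. Serra, P. A. Stavrou, and M. Kountouris, ``Copula-based estimation of continuous sources for a class of constrained rate-distortion functions,'' in \emph{Proc. IEEE ISIT}, 2024.
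\bibitem{lei} E. Lei, H. Hassani, and S. Saeedi Bidokhti, ``Neural estimation of the rate-distortion function with applications to operational source coding,'' \emph{IEEE J. Sel. Areas Inf. Theory}, vol. 3, 2022.
\bibitem{mcallester} D. McAllester and K. Stratos, ``Formal limitations on the measurement of mutual information,'' in \emph{Proc. AISTATS}, 2020.
\bibitem{dalalyan} A. S. Dalalyan, ``Theoretical guarantees for approximate sampling from smooth and log-concave densities,'' \emph{J. R. Stat. Soc. B}, vol. 79, 2017.
\bibitem{ge} R. Ge, H. Lee, and J. Lu, ``Estimating normalizing constants for log-concave distributions: Algorithms and lower bounds,'' in \emph{Proc. STOC}, 2020.
\bibitem{brieden} A. Brieden, P. Gritzmann, R. Kannan, V. Klee, L. Lov\'asz, and M. Simonovits, ``Deterministic and randomized polynomial-time approximation of radii,'' \emph{Mathematika}, vol. 48, 2001.
\bibitem{chizat} L. Chizat, G. Peyr\'e, B. Schmitzer, and F.-X. Vialard, ``Scaling algorithms for unbalanced optimal transport problems,'' \emph{Math. Comp.}, vol. 87, 2018.
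\bibitem{fathi} M. Fathi, N. Gozlan, and M. Prod'homme, ``A proof of the Caffarelli contraction theorem via entropic regularization,'' \emph{Calc. Var. Partial Differential Equations}, vol. 59, 2020.
\bibitem{chewi} S. Chewi and A.-A. Pooladian, ``An entropic generalization of Caffarelli's contraction theorem via covariance inequalities,'' \emph{C. R. Math.}, vol. 361, 2023.
\bibitem{chiarini} A. Chiarini, G. Conforti, G. Greco, and L. Tamanini, ``A semiconcavity approach to stability of entropic plans and exponential convergence of Sinkhorn's algorithm,'' arXiv:2412.09235, 2024.
\bibitem{giles} M. B. Giles, ``Multilevel Monte Carlo path simulation,'' \emph{Oper. Res.}, vol. 56, 2008.
\bibitem{rhee} C.-H. Rhee and P. W. Glynn, ``Unbiased estimation with square root convergence for SDE models,'' \emph{Oper. Res.}, vol. 63, 2015.
\bibitem{picard} W. E, M. Hutzenthaler, A. Jentzen, and T. Kruse, ``Multilevel Picard iterations for solving smooth semilinear parabolic heat equations,'' \emph{Partial Differ. Equ. Appl.}, vol. 2, 2021.
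\bibitem{jacot} A. Jacot, ``Polynomial speedup in diffusion models with the multilevel Euler--Maruyama method,'' preprint, 2026.
\bibitem{bgl} D. Bakry, I. Gentil, and M. Ledoux, \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem{villani} C. Villani, \emph{Optimal Transport: Old and New}. Springer, 2009.
\end{thebibliography}

\end{document}
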